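# A Sharp Computational Threshold for Partially Supervised Named Entity Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a named entity tagger can be recovered in polynomial time from annotations that omit entities in an unknown, biased way. Effland and Collins (2021) give a guarantee for the global minimizers of their Expected Entity Ratio (EER) loss, but the loss is not convex. For token-level linear taggers with a margin, we find the exact boundary of tractability. Let $\rho$ be the entity ratio, $\kappa$ the annotator's average recall divided by its worst-case recall, and $w$ the mass of the lightest cluster of non-entity tokens.

If $(\kappa-1)\rho<w$, stochastic gradient descent on the EER loss, after a perceptron-style warm start, reaches any desired accuracy in polynomial time. It does not need to know $\rho$, and the entities may have any distribution that respects the margin. If $(\kappa-1)\rho>w$, every statistical query algorithm needs superpolynomial resources to get below a constant error, even when given $\rho$, although polynomially many examples suffice. When the non-entities form one cluster, the threshold is $\kappa\rho=1$.

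## 1 Introduction

Annotators who skim documents, or who do not speak the language, miss many entities, and they do not miss them at random. Effland and Collins (2021) proposed to train on such data without modeling the annotator. Their EER loss adds a penalty on the predicted fraction of entity tags to the negative log-likelihood of the observed tags. Their theorem states that, with infinite data and the exact entity ratio, any global minimizer is the true tagger.

That theorem does not say whether training finds such a minimizer, and there is good reason for doubt. Biased omission is a one-sided form of Massart noise. Under Massart noise, learning even a halfspace to optimal error is computationally hard in general. The theorem also leaves one of their findings unexplained: a large underestimate of the ratio did no harm.

We give a computational theory for linear taggers over fixed contextual features, with any number of entity types.

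1. **The EER loss has a gap** (Theorem 2). Every approximate stationary point is either nearly globally optimal or pays roughly the price of mislabeling a whole cluster of non-entities. Stochastic gradient descent (SGD) started below this level recovers the true tagger, for every underestimate of the ratio.
2. **Below a threshold, such a start can be found efficiently** (Theorem 3). The condition is $(\kappa-1)\rho<w$.
3. **Above the threshold, recovery is hard** for all statistical query algorithms, whatever their loss or output model (Theorem 4).

The entity ratio thus determines how much bias can be removed efficiently. With $\rho=0.15$ and one non-entity cluster, any bias $\kappa<20/3$ can be removed completely. For any larger bias there are problems on which no efficient statistical query algorithm noticeably beats tagging every token `O`.

## 2 Related Works

Low-recall NER has been approached through marginal likelihood (Tsuboi et al., 2008), self-training (Mayhew et al., 2019), and negative sampling (Li et al., 2021). We analyze the objective of Effland and Collins (2021).

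With one entity type, our setting is positive-unlabeled (PU) learning with selection bias. Unbiased selection can be corrected by reweighting (Elkan and Noto, 2008). Under bias, Coudray et al. (2023) and Mansouri and Ben-David (2025) give statistical guarantees for empirical risk minimizers, but not polynomial-time algorithms.

For halfspaces with Massart noise, distribution-free algorithms reach the upper bound on the noise rate rather than the optimal error (Diakonikolas et al., 2019). Our warm start adapts the inverse-margin reweighting of Chen et al. (2020), Chandrasekaran et al. (2024), and Diakonikolas and Zarifis (2024) to several types.

The closest positive result is that of Diakonikolas et al. (2020). They show that stationary points of a sigmoid loss recover an origin-centered halfspace when the whole input distribution is well spread, for example isotropic log-concave. Diakonikolas et al. (2024) treat one-sided noise for Gaussian inputs. Talwar (2020) and Adhikari and Zeng (2026) tolerate a small constant rate of corruption when all the data lie in clusters that are narrow relative to the margin. We restrict only the non-entities, allow their clusters to be wide and curved, and allow most entity labels to be missing. Our cluster condition is an expansion condition, in the spirit of Balcan et al. (2004) and Wei et al. (2021).

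Our lower bound builds on Diakonikolas and Kane (2022), and especially on Nasser and Tiegel (2022), who displace a periodic comb inside a central window. In those constructions one class splits into a growing number of light pieces, so they say nothing about a fixed $w$. We join the pieces into one helix using a circular coordinate, as in continuous LWE (Bruna et al., 2021), and we obtain a margin. The hidden-direction method is due to Diakonikolas et al. (2017). Matching moments by duality follows Diakonikolas et al. (2021).

## 3 Methods

We describe the data in §3.1, the model in §3.2, and the loss in §3.3. The assumptions and the convergence theorem are in §3.4.

### 3.1 Problem Setup and Notation

The tags are $0,1,\dots,K$, where $0$ stands for `O`. Each token has a feature vector $x\in\mathbb R^d$ with $\|x\|\le1$, which may depend on its whole sentence. It has a true tag $y$ and an observed tag $s\in\{y,\bot\}$, where $\bot$ means unannotated. The same setup covers classifying candidate spans instead of tokens.

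Sentences are independent and identically distributed. Within a sentence, features, tags and omissions may be arbitrarily dependent. Probabilities refer to a uniformly chosen token of a random sentence, and mini-batch averages are taken within each sentence first. Define

$$\rho=P(y\ne0),\qquad \tilde\rho=P(s\notin\{0,\bot\}),\qquad q(x)=P(s\ne\bot\mid x).$$

We assume $0<\rho<1$. The function $q$ is unknown. In the main case of interest it is zero on all non-entities.

### 3.2 Tagging Model

For $\theta=(\theta_0,\dots,\theta_K)$, let

$$p_j(x)=\frac{\exp(\theta_j\cdot x)}{\sum_i\exp(\theta_i\cdot x)},\qquad \ell_j=-\log p_j .$$

The tagger outputs the most probable tag, and $\mathrm{err}(\theta)$ is the probability that this differs from $y$. This is the model of Effland and Collins with a fixed encoder and without the CRF transitions.

### 3.3 Expected Entity Ratio Loss

With target interval $[0,r]$ and weight $\lambda$, the population EER objective is

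$$L(\theta)=L_p(\theta)+\lambda\max\{0,R(\theta)-r\},\qquad L_p=\mathbb E[q(x)\ell_y],\qquad R=\mathbb E[1-p_0].$$

By SGD we mean the following iteration. Take a subgradient of this objective computed on a fresh mini-batch, step against it, and project onto the Euclidean ball $\Theta=\{\|\theta\|\le B\}$.

A point $\theta\in\Theta$ is *$\omega$-stationary* if the directional derivative $L'(\theta;\theta'-\theta)$ is at least $-\omega$ for all $\theta'\in\Theta$.

### 3.4 Assumptions and Global Convergence

**Assumption 1.** There are $\gamma,c,w,h\in(0,1]$ such that:

**(a) Margin.** Some $\theta^*$ with $\|\theta^*\|\le1$ satisfies $(\theta^*_y-\theta^*_j)\cdot x\ge\gamma$ for all $j\neq y$, almost surely.

**(b) Entity support.** $q(x)\ge c$ on entities.

**(c) Non-entity clusters.** $P(x\in\cdot\,,\,y=0)=\sum_i w_i\nu_i$, where each $w_i\ge w$ and each $\nu_i$ is a probability measure with

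$$\nu_i\big((A\cup A')^c\big)\ge h\,\nu_i(A)\,\nu_i(A')$$

for all Borel sets $A,A'$ at distance at least $\gamma/2$.

Condition (c) says that no cluster is cut in two by a nearly empty gap comparable to the margin. Clusters may overlap and are unknown to the learner.

A point mass is a cluster. So is the image, under a $b$-Lipschitz map, of any log-concave law on a convex body of diameter $a$, with $h=\min\{1,\gamma/(2ab)\}$. This follows from the isoperimetric inequality for such laws: the mass outside two sets at distance $t$ is at least $t/a$ times the smaller of their masses (Lovász and Simonovits, 1993).

Fix $0\le r\le\rho$ and $0<\lambda\le c/2$. Define the excess loss and the two soft error rates by

$$\Delta=L-\lambda(\rho-r),\qquad \mathrm{FN}=\mathbb E[\mathbf 1_{y\ne0}(1-p_y)],\qquad \mathrm{FP}=\mathbb E[\mathbf 1_{y=0}(1-p_0)].$$

Since $L_p\ge2\lambda\,\mathrm{FN}$ and $\rho-\mathrm{FN}+\mathrm{FP}\le R\le\rho+\mathrm{FP}$,

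$$\lambda(\mathrm{FN}+\mathrm{FP})\le\Delta\le L_p+\lambda\,\mathrm{FP}. \tag{1}$$

Hence $\mathrm{err}\le2\Delta/\lambda$ and $|R-\rho|\le\Delta/\lambda$. Large multiples of $\theta^*$ show that $\inf\Delta=0$.

Given an accuracy $\varepsilon\in(0,1)$ and a slack $\xi\in(0,1/2]$, set

$$M=4\log\frac{100K}{\gamma h\xi w\lambda\varepsilon},\qquad B=\frac M\gamma,\qquad \omega=Ke^{-M},\qquad \delta=\frac{30Ke^{-M/2}}{h\xi}.$$

Below, *polynomial* means polynomial in $K/(\gamma h\xi w\lambda\varepsilon)$. The dimension and the sentence length affect only the cost of computing a gradient.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Every $\omega$-stationary point has either $\Delta\le\delta$ or $\Delta>(1-\xi)\lambda w$.*

*(ii) Start SGD at any point of $\Theta$ with $\Delta\le(1-\xi)\lambda w$. For suitable polynomial choices of the batch size, inverse step size and number of steps, with probability at least $0.99$ the last iterate has*

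$$\Delta\le\lambda\varepsilon/2,\qquad \mathrm{err}\le\varepsilon,\qquad |R-\rho|\le\varepsilon .$$

*(iii) Suppose some `O` tags are observed, with $\int q\,d\nu_i\ge2\xi$ for every $i$. Then every $\omega$-stationary point has $\Delta\le\delta$, and (ii) holds from every starting point in $\Theta$.*

Appendix A gives the proof. It shows that moving toward $B\theta^*$ lowers the expected loss on each token separately, up to a negligible term, whatever the bias. The decrease is appreciable unless the token is tagged correctly or is a confident false positive. A cluster containing both kinds of token must also contain uncertain ones. So at a stationary point, each cluster is almost entirely right or almost entirely wrong.

Sometimes no warm start is needed. With $K=1$, one cluster, no observed `O` tags, $\lambda=c/2$ and $\tilde\rho\le c/3$, the point $\theta=0$ satisfies (ii) with $\xi=0.03$.

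## 4 The Threshold

Define the **bias** as $\kappa=\tilde\rho/(c\rho)\ge1$, the average recall divided by the guaranteed recall. The number of annotations is compatible with an entity ratio as high as $\tilde\rho/c$, which exceeds the truth by $(\kappa-1)\rho$. Tractability depends on whether a whole cluster of non-entities fits into this excess.

### 4.1 Below the Threshold

For a token $x$, let $\hat y$ be the highest-scoring entity tag under $\theta$. Let $\phi$ be the vector with $x$ in block $\hat y$, $-x$ in block $0$, and zeros elsewhere. Put $a=\theta\cdot\phi$ and $C=9B+4K$, and define

$$G(\theta)=\mathbb E\Big[\big(c-\mathbf 1_{s\notin\{0,\bot\}}\big)\,\mathbf 1_{a\ge1}\,\frac{\phi}{a}\Big],\qquad F=\frac\lambda c\,G+C(\nabla L_p+\lambda\nabla R).$$

The *warm start* begins at $0$ and takes projected steps against mini-batch estimates of $F$. It returns the iterate with the least estimated loss $L$.

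**Theorem 3.** *Suppose Assumption 1 holds and $(\kappa-1)\rho\le(1-2\xi)w$. With polynomially many sentences and steps, the warm start followed by SGD on the EER loss returns a tagger with $\mathrm{err}\le\varepsilon$, with probability at least $0.98$.*

Appendix B gives the proof. The algorithm uses $c$ and lower bounds on $\gamma,h,w,\xi$. It does not use $\rho$, since $r=0$ is allowed.

### 4.2 Above the Threshold

A statistical query (SQ) algorithm (Kearns, 1998) submits functions $f(x,s)\in[-1,1]$. It receives their means up to an adversarial error $\tau$, called the tolerance. This covers methods that work from approximate population gradients, including the one above.

The lightest cluster has mass $1-\rho$ if it is the only one, and at most $(1-\rho)/2$ otherwise. The next theorem covers all these values.

**Theorem 4.** *Fix $\rho\in(0,1)$, an average recall $\bar q\in(0,1)$, and $\varepsilon>0$. Fix $w\in(0,(1-\rho)/2]\cup\{1-\rho\}$ and $\kappa$ with $(\kappa-1)\rho>w$. There is $\beta>0$ such that for all large $k$ there is a finite family of problems with the following properties.*

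*(i) Each has $K=1$, one-token sentences, no observed `O` tags, entity ratio $\rho$, and $\tilde\rho=\bar q\rho$. Each satisfies Assumption 1 with this $w$, with $c=\bar q/\kappa$, and with $d,1/\gamma,1/h\le2^{O(k\log k)}$.*

*(ii) For any SQ algorithm making at most $2^{\beta k^2}$ queries of tolerance $2^{-\beta k^2}$, some problem in the family and some valid answers force error at least $\min\{\rho,w\}-\varepsilon$ with probability at least $0.9$.*

Appendix C gives the proof. The bound $2^{\beta k^2}$ is superpolynomial in $d$ and in all the parameters of Theorem 3. The obstacle is computational. Without a time limit, $\tilde O(\kappa d/\varepsilon)$ annotated entities and $\tilde O(d/\varepsilon)$ unlabeled tokens suffice (Mansouri and Ben-David, 2025).

### 4.3 Relation to Reported Experiments

On CoNLL English, where $\rho=0.23$, Effland and Collins report an F1 of 88.0 for the interval $[0,0.10]$, 87.1 for the exact ratio, and 83.9 for $[0,0.30]$. They also found a learned ratio of 0.23 when the interval ended at 0.20.

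Their model is richer than ours, but Theorem 2 gives the same pattern. Every $r\le\rho$ leads to the true tagger, and $R$ approaches $\rho$ rather than $r$. For $r>\rho$, the hinge leaves a false-positive mass of $r-\rho$ unpenalized. Part (iii) also supports their suggestion of hybrid annotation: observed `O` tags in each cluster remove the threshold, even if those tags are chosen with bias.

## 5 Conclusions

For linear taggers with a margin, unknown annotation bias can be removed in polynomial time when $(\kappa-1)\rho<w$. When the inequality is reversed, efficient SQ algorithms cannot remove it in general. Warm-started EER training attains this threshold.

We have not optimized the polynomial in the running time, and its degree is large. The positive results do not cover CRF transitions, fine-tuned encoders, false annotations, or entities that are never annotated. We leave these cases open.

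## A Appendix: Proof of Theorem 2

Write

$$V=\mathbb E[\mathbf 1_{y=0}\,p_0(1-p_0)],\qquad L_\alpha=L_p+\alpha(R-r),$$

so that $L=\max\{L_0,L_\lambda\}$. The choice of $M$, together with $M\le4e^{M/4}$, gives

$$B\ge1,\qquad \delta\le w(\lambda\varepsilon)^2/300,\qquad 6\omega\le\xi w,\qquad 2C\omega\le\lambda\xi w/4. \tag{2}$$

We use Lemmas 5 and 6, which are proved at the end of this appendix.

**Stationary points.** Let $\theta$ be $\omega$-stationary. The directional derivative of $L$ is the largest directional derivative of an active $L_\alpha$. So some $\alpha\in\{0,\lambda\}$ with $L_\alpha(\theta)=L(\theta)$ has $\nabla L_\alpha\cdot(\theta-B\theta^*)\le\omega$. Lemma 5 gives

$$L_p\le6\omega,\qquad \alpha V\le3\omega .$$

If $\alpha=0$, then $\Delta\le L=L_p\le\delta$. Suppose now that $\alpha=\lambda$, and put $\bar p_i=\int p_0\,d\nu_i$. In each of the following cases, $\bar p_i\ge\xi$ for all $i$.

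- If $\Delta\le(1-\xi)\lambda w$, then (1) gives $w_i(1-\bar p_i)\le\mathrm{FP}\le(1-\xi)w_i$.
- Under the hypothesis of (iii), $w_i\int q(1-p_0)\,d\nu_i\le L_p\le\xi w$. Hence $\bar p_i\ge\int qp_0\,d\nu_i\ge\xi$.

In either case Lemma 6 yields

$$\xi\,\mathrm{FP}\le\sum_iw_i\bar p_i(1-\bar p_i)\le 8e^{M/2}V/h .$$

By (1), $\Delta\le6\omega+24e^{M/2}\omega/(h\xi)\le\delta$. This proves (i) and the first claim of (iii).

**One step of SGD.** We track a Moreau envelope, following Davis and Drusvyatskiy (2019).

The gradients of $L_\alpha$ and their mini-batch versions have norm at most $2$. In the logits, the Hessian of $p_0$ is

$$p_0(\mathbf e_0-p)(\mathbf e_0-p)^\top-p_0(\operatorname{diag}p-pp^\top),$$

a difference of positive semidefinite matrices of norm at most $1$. Since $L_p$ is convex,

$$L_\alpha(\theta')\ge L_\alpha(\theta)+\nabla L_\alpha(\theta)\cdot(\theta'-\theta)-\|\theta'-\theta\|^2. \tag{3}$$

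Set $\sigma=\omega/(8B)$ and $\tau=\sigma^2/(12B)$. Use step size $\eta=\sigma^2/8$ and $T=\lceil3B/(\eta\sigma^2)\rceil$ steps. With hats denoting batch averages, the step at $\theta^t$ uses

$$g_t=\nabla\hat L_p+\alpha_t\nabla\hat R,\qquad \alpha_t=\lambda\mathbf 1\{\hat R>r\}.$$

Apply Chebyshev's inequality to $\hat R$, $\nabla\hat L_p$ and $\nabla\hat R$, and take a union bound over steps. Batches of size $O(T/\tau^2)$ ensure, with probability $0.99$, that for all $t$,

$$|\hat R-R|\le\tau,\qquad \|g_t-\nabla L_{\alpha_t}(\theta^t)\|\le\tau .$$

We work on this event. On it, $L_{\alpha_t}(\theta^t)\ge L(\theta^t)-\tau$.

Let $\Psi_t=\min_{\theta\in\Theta}\{\Delta(\theta)+2\|\theta-\theta^t\|^2\}$. Let $\bar\theta^t$ attain the minimum, and put $D_t=\|\bar\theta^t-\theta^t\|$. We have $L(\bar\theta^t)+2D_t^2\le L(\theta^t)$. Combining this with (3) and $L\ge L_{\alpha_t}$ gives

$$g_t\cdot(\bar\theta^t-\theta^t)\le-D_t^2+3B\tau .$$

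Use $\bar\theta^t$ as a candidate in $\Psi_{t+1}$. Since projection is nonexpansive,

$$\Psi_{t+1}\le\Psi_t+4\eta(-D_t^2+3B\tau)+8\eta^2=\Psi_t-4\eta D_t^2+2\eta\sigma^2. \tag{4}$$

**Convergence.** Suppose that $\Psi_t\le(1-\xi)\lambda w$, or that the hypothesis of (iii) holds.

If $D_t\ge\sigma$, then (4) gives $\Psi_{t+1}\le\Psi_t-2\eta\sigma^2$.

If $D_t<\sigma$, optimality of $\bar\theta^t$ gives $L'(\bar\theta^t;\theta'-\bar\theta^t)\ge-8BD_t\ge-\omega$ for all $\theta'\in\Theta$. Since $\Delta(\bar\theta^t)\le\Psi_t$, the result on stationary points gives $\Delta(\bar\theta^t)\le\delta$. Then (4) gives $\Psi_{t+1}\le\delta+4\sigma^2\le2\delta$.

In both cases,

$$\Psi_{t+1}\le\max\{\Psi_t-2\eta\sigma^2,\;2\delta\}.$$

As $\Psi_0\le\Delta(\theta^0)$ and $2\delta\le(1-\xi)\lambda w$, this holds at every step by induction.

By (1), $\Delta(B\theta^*)\le2\omega$, so $\Psi_0\le4B+2\omega\le5B$. Therefore $\Psi_T\le2\delta$, which implies $D_T\le\sqrt\delta$. Finally,

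$$\Delta(\theta^T)\le2\delta+2\sqrt\delta\le\lambda\varepsilon/2,$$

and (1) gives the remaining conclusions. ∎

**Lemma 5.** *For all $\theta$ and all $\alpha\in[0,c/2]$,*

$$\nabla L_\alpha(\theta)\cdot(\theta-B\theta^*)\ge\tfrac12L_p+\alpha V-2\omega .$$

*Proof.* Fix a token. Let a dot denote differentiation in the direction $\theta-B\theta^*$, and put $z_j=(\theta_j-B\theta_j^*)\cdot x$. Then $\dot\ell_i=\sum_jp_j(z_j-z_i)$, and the token contributes $q\dot\ell_y+\alpha p_0\dot\ell_0$. By convexity and the margin,

$$\dot\ell_y\ge\ell_y(\theta)-\ell_y(B\theta^*)\ge\ell_y-\omega. \tag{5}$$

If $y=0$, then (5) and $\ell_0\ge1-p_0$ bound the contribution below by $q\ell_0+\alpha p_0(1-p_0)-2\omega$.

Suppose $y\ne0$. For $j\ne y$ put $d_j=p_j(z_j-z_y)$. The margin gives

$$d_j\ge p_j\big(\log(p_j/p_y)+M\big)\ge p_j(\log p_j+M)\ge-e^{-M}.$$

Since $\dot\ell_y=\sum_{j\ne y}d_j$, it follows that $d_0\le\dot\ell_y+\omega$. Also $p_0\dot\ell_0=p_0\dot\ell_y-d_0$. The contribution is therefore at least

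$$\big(q-\alpha(1-p_0)\big)\dot\ell_y-\omega .$$

The coefficient of $\dot\ell_y$ lies in $[q/2,1]$, so by (5) this is at least $q\ell_y/2-2\omega$. Take expectations. ∎

**Lemma 6.** *For $\theta\in\Theta$ and a cluster $\nu$, let $\bar p=\int p_0\,d\nu$ and $v=\int p_0(1-p_0)\,d\nu$. Then $\bar p(1-\bar p)\le8e^{M/2}v/h$.*

*Proof.* The function

$$g(x)=\log\frac{1-p_0}{p_0}=\log\sum_{j\ne0}e^{(\theta_j-\theta_0)\cdot x}$$

is $2B$-Lipschitz. So $A=\{g\le-M/2\}$ and $A'=\{g\ge M/2\}$ are at distance at least $\gamma/2$. Outside both sets, $p_0(1-p_0)\ge e^{-M/2}/4$. Assumption 1(c) gives $\nu(A)\nu(A')\le4e^{M/2}v/h$.

Outside $A$ we have $1-p_0\ge e^{-M/2}/2$, so $\bar p\le\nu(A)+2e^{M/2}v$. Symmetrically, $1-\bar p\le\nu(A')+2e^{M/2}v$. Substituting these bounds one at a time gives $\bar p(1-\bar p)\le\nu(A)\nu(A')+4e^{M/2}v$, and the lemma follows. ∎

## B Appendix: Proof of Theorem 3

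We bound $G\cdot\theta$ and $G\cdot\theta^*$ separately.

First, $G\cdot\theta\ge cP(a\ge1)-\tilde\rho$. An entity with $a<1$ has $\ell_y\ge\log(1+e^{-1})>1/4$, so

$$cP(y\ne0,\ a\ge1)\ge c\rho-4L_p .$$

Any token with $a<1$ has $p_0\ge1/(4K)$, so

$$P(y=0,\ a\ge1)\ge\mathrm{FP}-4KV .$$

Next consider $-G\cdot\theta^*$. A non-entity contributes a nonnegative amount, because $\phi\cdot\theta^*<0$. An entity contributes $(q-c)\mathbf 1_{a\ge1}\,\phi\cdot\theta^*/a$, which is nonnegative if $\hat y=y$. If $\hat y\ne y$, then $\ell_y\ge\log2$, and the contribution is at least $-\sqrt2\,q\ge-3q\ell_y$. Hence $-G\cdot\theta^*\ge-3L_p$.

Since $\tilde\rho=c\kappa\rho$ and $B\ge1$, these bounds give

$$G\cdot(\theta-B\theta^*)\ge c\,\mathrm{FP}-c(\kappa-1)\rho-7BL_p-4cKV .$$

Multiply by $\lambda/c\le1/2$, and add $C$ times the inequality of Lemma 5 with $\alpha=\lambda$. Using (1),

$$F\cdot(\theta-B\theta^*)\ \ge\ L_p+\lambda\,\mathrm{FP}-\lambda(\kappa-1)\rho-2C\omega\ \ge\ \Delta-\lambda(\kappa-1)\rho-2C\omega. \tag{6}$$

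The batch estimates of $F$ have norm at most $3C$. Run $T'$ steps of size $B/(3C\sqrt{T'})$, with estimates accurate to $\tau'$. Expanding $\|\theta^{t+1}-B\theta^*\|^2$ and telescoping gives

$$\frac1{T'}\sum_{t<T'}F(\theta^t)\cdot(\theta^t-B\theta^*)\le\frac{3BC}{\sqrt{T'}}+2B\tau' .$$

Polynomial values of $T'$ and $1/\tau'$ make the right side at most $\lambda\xi w/4$. By (6) and (2), some iterate then has $\Delta\le\lambda(\kappa-1)\rho+\lambda\xi w/2$.

Token losses on $\Theta$ are at most $2B+\log(K+1)$. With probability $0.99$, polynomial batches therefore give the required accuracy for $F$ and estimate every $L(\theta^t)$ within $\lambda\xi w/4$. The returned iterate then satisfies

$$\Delta\le\lambda(\kappa-1)\rho+\lambda\xi w\le(1-\xi)\lambda w .$$

Apply Theorem 2(ii). ∎

## C Appendix: Proof of Theorem 4

Constants here may depend on $\rho,\bar q,\kappa,w,\varepsilon$. We first treat $w=1-\rho$, where the hypothesis reads $c<\tilde\rho$.

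**(i) The distributions.** Let $m=k^3$. Under the reference law $Q$, let $z\sim N(0,I_m)$ and let $u$ be independent and uniform on $[0,1)$. For a unit vector $v$, put

$$t=v\cdot z,\qquad z_\perp=z-tv,\qquad \vartheta=(kt-u)\bmod1,$$

and define

$$\chi_E=4\cdot\mathbf 1\{\vartheta\in[0,\tfrac18]\cup[\tfrac78,1)\},\qquad \chi_O=4\cdot\mathbf 1\{\vartheta\in[\tfrac38,\tfrac58]\}.$$

For each $t$, both functions have mean $1$ over $u$.

Let $b(t)=(1-\rho)\mathbf 1\{|t|\le\Lambda\}/Q(|t|\le\Lambda)$. Since $c<\tilde\rho<\rho$, we can fix a small $\zeta\in(0,1)$ and then a large $\Lambda\ge1$ with

$$\zeta\le\frac{\varepsilon}{16},\qquad \frac{\tilde\rho(1-\zeta)}{1+2\zeta}\ge c,\qquad Q(|t|>\Lambda)\le\zeta,\qquad b\le1-\tilde\rho-\zeta .$$

Lemma 7 below supplies functions $\psi_1,\psi_2$ of $(t,u)$ bounded in absolute value by $\zeta$. Define $P_v$ by the following densities relative to $Q$.

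| Token | Density |
|---|---|
| Non-entity | $f_O=b\,\chi_O$ |
| Annotated entity | $f_A=\tilde\rho\,\chi_E(1+\psi_1)$ |
| Unannotated entity | $f_U=\chi_E(1-\tilde\rho-b+\psi_2)$ |

All three are nonnegative, and $f_O$ has mass $1-\rho$. By Lemma 7 with $p=1$, $f_A$ has mass $\tilde\rho$ and the total mass is $1$. On entities,

$$\frac{f_A}{f_A+f_U}\ge\frac{\tilde\rho(1-\zeta)}{1+2\zeta}\ge c .$$

This lower bound is preserved when we condition only on a function of $(z,u)$ that determines the tag, as the features below do.

The problem indexed by $v$ is $P_v$ conditioned on $\|z_\perp\|\le2\sqrt m$. This event is independent of $(t,u,y,s)$ and fails with probability at most $e^{-m/2}$.

**(ii) Features and margin.** Choose an even $D=O(k)$ such that $E(t)=(2\pi kt)^D/D!$ is at most $1/20$ on $[-\Lambda,\Lambda]$. With $\bar z=(1,z)/\sqrt{1+\|z\|^2}$, let

$$x=\bar z^{\otimes D}\otimes(1,\cos2\pi u,\sin2\pi u)/\sqrt2 .$$

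This map does not depend on $v$. It produces unit vectors in dimension $3(m+1)^D=2^{O(k\log k)}$.

Let $S(t,u)$ be $2E(t)$ plus the Taylor polynomial of degree $D-1$, at $t=0$, of $\cos2\pi(kt-u)$. Taylor's theorem gives

$$\cos2\pi\vartheta+E(t)\le S\le\cos2\pi\vartheta+3E(t).$$

So $S\le-1/2$ on non-entities and $S\ge1/2+E(t)$ on entities. In both cases, $|S|\ge\max\{1,|t|\}^D/(2\Lambda^DD!)$.

Each power $t^i$ with $i\le D$ is the inner product of $(1,z)^{\otimes D}$ with a unit tensor. Its coefficient in $S$ is a linear form in $(1,\cos2\pi u,\sin2\pi u)$ of norm at most $2(2\pi k)^i/i!$. Thus

$$S/(1+\|z\|^2)^{D/2}=\mathbf a\cdot x\qquad\text{for some }\mathbf a\text{ with }\|\mathbf a\|\le3e^{2\pi k}.$$

On the support, $1+\|z\|^2\le6m\max\{1,t^2\}$. Hence $\theta^*=(0,\mathbf a/\|\mathbf a\|)$ has margin $\gamma=2^{-O(k\log k)}$.

**(iii) The non-entities form one cluster.** Given $y=0$, the variables $t,z_\perp,\vartheta$ are independent. The first two are Gaussians restricted to an interval and a ball, and the third is uniform on $[3/8,5/8]$. Their joint law is log-concave on a convex body of diameter $O(\sqrt m)$.

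Since $u=kt-\vartheta$ modulo $1$, the vector $x$ is an $O(k)$-Lipschitz function of these variables. By the remark following Assumption 1, condition (c) holds with $h=\Omega(\gamma/(k\sqrt m))$.

**(iv) Queries.** Let $P_0$ draw $(z,u)$ from $Q$ and annotate the token independently with probability $\tilde\rho$. On $(z,u,s)$, write $dP_v/dP_0=1+g_v$. The functions $g_v$ are bounded by a constant $C_1$.

By Lemma 7, for almost every $(u,s)$, $g_v$ is a function of $v\cdot z$ orthogonal to all polynomials of degree at most $N=\Theta(k^2)$. Expanding in Hermite polynomials gives

$$|\langle g_v,g_{v'}\rangle_{P_0}|\le C_1^2\,|v\cdot v'|^{N+1}.$$

Since $m/N\to\infty$, a random choice gives $2^N$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. These index the family. The Gram matrix of their $g_v$ has norm at most $2C_1^2$, so every query $f$ satisfies

$$\sum_v\big(\mathbb E_{P_v}f-\mathbb E_{P_0}f\big)^2\le2C_1^2 .$$

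Take $\tau=2^{-N/4}$. At most $8C_1^2\,2^{N/2}$ of these differences exceed $\tau/2$ in absolute value. The conditioning in (i) changes a mean by at most $2e^{-m/2}\le\tau/2$.

Fix the algorithm's random seed, and answer its at most $2^{N/4}$ queries by their means under $P_0$. Let $H$ be the set of tokens that its output tags as entities. Add the query $\mathbf 1_H(\mathbf 1_{s\ne\bot}-\tilde\rho)$, whose mean under $P_0$ is zero. For all but an $O(2^{-N/4})$ fraction of the problems, every answer is valid and

$$|P(H,\ s\ne\bot)-\tilde\rho P(H)|\le\tau .$$

The entity density is close to a multiple of the annotated density:

$$f_A+f_U-f_A/\bar q=\chi_E\big(1-\rho-b+(\tilde\rho-\rho)\psi_1+\psi_2\big).$$

The right side has $L^1(Q)$ norm at most $4\zeta$. It depends only on $(t,u)$, so the conditioning does not affect this bound. For large $k$, therefore,

$$|P(H,\ y\ne0)-\rho P(H)|\le4\zeta+\tau/\bar q\le\varepsilon/2 .$$

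The error of the output is

$$\rho+P(H)-2P(H,\ y\ne0)\ \ge\ \rho+(1-2\rho)P(H)-\varepsilon\ \ge\ \min\{\rho,1-\rho\}-\varepsilon .$$

Averaging over the seed gives a single problem on which this happens with probability at least $0.9$.

**(v) General $w$.** For $w\le(1-\rho)/2$, apply the construction with entity ratio $\rho'=\rho/(\rho+w)$ and the same $\bar q$ and $\kappa$. The hypothesis gives $\kappa\rho'>1$, as required.

Give this distribution weight $\rho+w$. Put the remaining mass, which is at least $w$, on one non-entity at a new coordinate vector. The entity ratio is now $\rho$, both clusters have mass at least $w$, and the margin shrinks by at most a factor $\sqrt2$. Queries to the mixture can be answered from queries to the original problem with the same tolerance. The error is therefore at least

$$(\rho+w)\big(\min\{\rho',1-\rho'\}-\varepsilon\big)\ge\min\{\rho,w\}-\varepsilon .\qquad ∎$$

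**Lemma 7.** *For some $N=\Theta(k^2)$ there are measurable functions $\psi_1,\psi_2$ of $(t,u)$, bounded in absolute value by $\zeta$, such that*

$$\mathbb E_Q[f_A\,p]=\tilde\rho\,\mathbb E_Q\,p,\qquad \mathbb E_Q[(f_O+f_U)\,p]=(1-\tilde\rho)\,\mathbb E_Q\,p$$

*for every $p(t,u)=\sum_{i\le N}a_i(u)t^i$ with bounded measurable coefficients.*

*Proof.* Let $\varphi$ be the standard normal density. We use the weighted Markov inequality (Nevai and Totik, 1986): every polynomial $p$ of degree at most $N$ satisfies

$$\int|p'|\varphi\le O(\sqrt N)\int|p|\varphi .$$

Integration by parts gives $\int|tp|\varphi\le2\varphi(0)|p(0)|+\int|p'|\varphi$, and $|p(0)|\le\int_0^1(|p|+|p'|)$. So the total variation of $p\varphi$ is at most $C_0\sqrt N\int|p|\varphi$, for an absolute constant $C_0$. The same bound holds for $|p|\varphi$ and $bp\varphi$, since $p\varphi$ vanishes at infinity and $b$ is a constant of size at most $1$ times the indicator of an interval.

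For fixed $u$, each of $\chi_E-1$ and $\chi_O-1$ has an antiderivative in $t$ bounded by $1/k$. Integrate by parts in $t$ and then average over $u$. With $\mu=C_0\sqrt N/k$ and $\|p\|=\mathbb E_Q|p|$, this gives

$$|\mathbb E_Q(1-\chi_E)p|\le\mu\|p\|,\qquad |\mathbb E_Q\,b(\chi_E-\chi_O)p|\le2\mu\|p\|,\qquad \mathbb E_Q\,\chi_E|p|\ge(1-\mu)\|p\| .$$

Take $N=\lfloor(\zeta k/(6C_0))^2\rfloor$, so that $\mu\le\zeta/6$. Consider the linear functionals

$$J_1(p)=\mathbb E_Q(1-\chi_E)p,\qquad J_2(p)=(1-\tilde\rho)J_1(p)+\mathbb E_Q\,b(\chi_E-\chi_O)p .$$

Both satisfy $|J_i(p)|\le\zeta\,\mathbb E_Q\,\chi_E|p|$. By the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$, there are functions $\psi_i(t,u)$ with $|\psi_i|\le\zeta$ and $J_i(p)=\mathbb E_Q[\chi_E\psi_i\,p]$ for all such $p$. Substituting into the densities gives the two identities. ∎
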